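# A SHORT PROOF OF SECOND-ORDER NECESSARY CONDITIONS FOR DISCRETE INCLUSIONS WITH END POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Cernea's first and second-order necessary conditions for Lipschitz discrete inclusions with end point constraints, under his constraint qualification. The original statement needs two corrections: the set-valued maps must have closed values, and the initial cone in the qualification must lie in Clarke's tangent cone. Examples show that neither correction can be omitted.

**Keywords:** discrete inclusion, tangent cone, error bound, necessary optimality conditions.

**Mathematics Subject Classification:** 49J53, 49K21, 93C55.

## 1. Introduction

We are concerned with the problem

$$\text{minimize}\quad g(x_N) \tag{1.1}$$

among the trajectories $x=(x_0,\dots,x_N)$ of

$$x_0\in X_0,\qquad x_i\in F_i(x_{i-1}),\quad i=1,\dots,N, \tag{1.2}$$

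that satisfy

$$x_N\in X_N. \tag{1.3}$$

Here $X_0,X_N\subset\mathbf R^n$ are closed, the $F_i$ are Lipschitz set-valued maps from $\mathbf R^n$ to itself, and $g:\mathbf R^n\to\mathbf R$ is locally Lipschitz.

Cernea ([2], Theorem 3.4) stated first and second-order necessary conditions for this problem under a qualification on the adjoint inclusion. His argument combines an abstract optimality condition of Zheng ([12]), which rests on the tangent calculus of [1], with a duality lemma of Tuan and Ishizuka ([11]) and three approximation theorems for the reachable set.

Read literally, that theorem is false (Example 3.3). We prove it with two corrections.

- The values of the $F_i$ are closed. This is not stated in [2].
- The cone $C_0$ in the qualification lies in Clarke's tangent cone to $X_0$. The statement in [2] allows any closed convex subcone of the quasitangent cone, but its proof works with Clarke's cone. The two cones coincide if, for instance, $X_0$ is convex or a $C^1$ submanifold.

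The other hypotheses and both conclusions are unchanged. One of the approximation theorems of [2] also fails, even after these corrections (Remark 3.4), so we avoid the reachable set of (1.2) altogether.

Our proof lets each stage of (1.2) start at a point different from the end of the preceding stage, and penalizes the mismatch. The normalized mismatches converge to a solution of the adjoint inclusion. This gives an error bound, from which both necessary conditions follow by substitution. Beyond the definitions, we use only compactness in Euclidean space. No separation theorem, variational principle, or calculus of tangent or normal cones is needed.

The underlying ideas are classical. Proving an error bound by contradiction with a distance penalty goes back to Ioffe ([7]), obtaining multipliers from normalized residuals to McShane ([8]), and exact penalization by a distance to Clarke ([3]). The closest general theory derives second-order tangent calculus from metric regularity or subregularity; see Cominetti ([4]), Durea and Strugariu ([5], where products of graphs with a coupling constraint are also used), and Gfrerer, Ye and Zhou ([6]). Our error bound could also be deduced from Mordukhovich's criterion and tangent-normal polarity ([10], Theorems 9.40 and 6.28). What we contribute is a direct argument that needs none of these results, together with the corrections.

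Section 2 contains the definitions and hypotheses, and Section 3 the proofs and examples.

## 2. Preliminaries

All spaces, including products, carry the Euclidean norm. We write $B$ for the closed unit ball, $d(x,X)$ for the distance from $x$ to $X$, and $C^+=\{q;\ \langle q,v\rangle\ge0\ \ \forall v\in C\}$.

**Definition 2.1.** Let $x\in X\subset\mathbf R^m$.

(a) The *quasitangent cone* $Q_xX$ consists of the $v$ with $d(x+tv,X)=o(t)$ as $t\to0+$.

(b) For $v\in Q_xX$, the *second-order quasitangent set* $Q^2_{(x,v)}X$ consists of the $w$ with $d(x+tv+t^2w,X)=o(t^2)$ as $t\to0+$.

(c) *Clarke's tangent cone* $C_xX$ consists of the $v$ such that, whenever $x^k\to x$ in $X$ and $s_k\to0+$, there are $v^k\to v$ with $x^k+s_kv^k\in X$.

These are equivalent to the definitions in [2]. For locally Lipschitz $g$, the uniform lower Dini derivatives used there reduce to

$$D_\uparrow g(x;v)=\liminf_{t\to0+}\frac{g(x+tv)-g(x)}{t},$$

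$$D^2_\uparrow g(x,v;w)=\liminf_{t\to0+}\frac{g(x+tv+t^2w)-g(x)-tD_\uparrow g(x;v)}{t^2}.$$

Let $\Omega\subset\mathbf R^{(N+1)n}$ be the set of solutions of (1.2)–(1.3), fix $\bar x\in\Omega$, and put $G_i=\operatorname{graph}F_i$. The graph of a derivative of $F_i$ is, by definition, the corresponding tangent set to $G_i$. Thus the first-order variational inclusion is

$$y_0\in Q_{\bar x_0}X_0,\qquad (y_{i-1},y_i)\in Q_{(\bar x_{i-1},\bar x_i)}G_i,\quad i=1,\dots,N. \tag{2.1}$$

Along a solution $\bar y$ of (2.1), the second-order variational inclusion is

$$w_0\in Q^2_{(\bar x_0,\bar y_0)}X_0,\qquad (w_{i-1},w_i)\in Q^2_{((\bar x_{i-1},\bar x_i),(\bar y_{i-1},\bar y_i))}G_i,\quad i=1,\dots,N. \tag{2.2}$$

The sets of end points $y_N$ and $w_N$ of their solutions are denoted by $R_Q^N$ and $R_Q^2$, respectively. The adjoint inclusion $p_{i-1}\in(C_{\bar x_i}F_i(\bar x_{i-1},\cdot))^*p_i$ of [2] means that

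$$\langle p_{i-1},\alpha\rangle\le\langle p_i,\beta\rangle\qquad\forall(\alpha,\beta)\in C_{(\bar x_{i-1},\bar x_i)}G_i,\quad i=1,\dots,N. \tag{2.3}$$

**Hypothesis 2.2.** *The sets $X_0$, $X_N$ and the values of the $F_i$ are closed, and there is $L>0$ such that*
$$F_i(a)\subset F_i(b)+L\|a-b\|B\qquad\forall a,b\in\mathbf R^n,\quad i=1,\dots,N.$$

Each $G_i$ is then closed. Indeed, if $(a^k,c^k)\in G_i$ tends to $(a,c)$, then $d(c,F_i(a))\le\|c-c^k\|+L\|a^k-a\|\to0$.

**Hypothesis 2.3.** *For some closed convex cone $C_0\subset C_{\bar x_0}X_0$, every solution $p=(p_0,\dots,p_N)$ of* (2.3) *with $p_0\in C_0^+$ and $-p_N\in(C_{\bar x_N}X_N)^+$ has $p_N=0$.*

Apart from the restriction on $C_0$, this is the constraint qualification (3.4) of [2].

## 3. The main results

We measure the violation of (1.2)–(1.3) by

$$\rho(x)=\Big(d(x_0,X_0)^2+\sum_{i=1}^N d\big((x_{i-1},x_i),G_i\big)^2+d(x_N,X_N)^2\Big)^{1/2}.$$

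**Theorem 3.1.** *Under Hypotheses* 2.2 *and* 2.3 *there is $K>0$ such that $d(x,\Omega)\le K\rho(x)$ for all $x$ near $\bar x$.*

**Proof.** Let $S$ be the set of pairs $(x,u)\in\mathbf R^{(N+1)n}\times\mathbf R^{(N+1)n}$ such that

$$x_0\in X_0,\qquad (u_{i-1},x_i)\in G_i\quad(i=1,\dots,N),\qquad u_N\in X_N.$$

Up to the order of the coordinates, $S$ is the closed set $X_0\times G_1\times\dots\times G_N\times X_N$. Hence $\rho(x)=d((x,x),S)$, and $(x,x)\in S$ exactly when $x\in\Omega$.

If the theorem is false, there are $a^k\to\bar x$ with $(2k+1)\rho(a^k)<d(a^k,\Omega)$. Let $(x^k,u^k)$ minimize over $S$ the continuous coercive function

$$\Phi_k(x,u)=k\|x-u\|+\|(x,u)-(a^k,a^k)\|.$$

At a point of $S$ nearest to $(a^k,a^k)$ we have $\Phi_k\le(2k+1)\rho(a^k)$. Therefore

$$\|(x^k,u^k)-(a^k,a^k)\|\le\Phi_k(x^k,u^k)<d(a^k,\Omega)\le\|a^k-\bar x\|.$$

It follows that $(x^k,u^k)\to(\bar x,\bar x)$ and $x^k\notin\Omega$, so $x^k\ne u^k$. Write $x^k-u^k=ks_kp^k$ with $\|p^k\|=1$ and $s_k>0$; then $s_k\to0$. Restrict $k$ to an infinite set along which $p^k$ tends to a unit vector $p=(p_0,\dots,p_N)$.

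Let $(\xi^k,\eta^k)$ be any bounded sequence with $(x^k,u^k)+s_k(\xi^k,\eta^k)\in S$. The value of $\Phi_k$ at this point is at least $\Phi_k(x^k,u^k)$. Using the triangle inequality and dividing by $ks_k$, we get

$$\|kp^k+\xi^k-\eta^k\|\ge k-\tfrac1k\|(\xi^k,\eta^k)\|.$$

Squaring, for large $k$, gives $2k\langle p^k,\xi^k-\eta^k\rangle\ge-O(1)$. Hence

$$\liminf_{k\to\infty}\ \langle p,\xi^k-\eta^k\rangle\ge0. \tag{3.1}$$

We apply (3.1) by moving in one factor of $S$ at a time. For $(\alpha,\beta)\in C_{(\bar x_{i-1},\bar x_i)}G_i$, Definition 2.1(c) provides $(\alpha^k,\beta^k)\to(\alpha,\beta)$ with

$$(u^k_{i-1},x^k_i)+s_k(\alpha^k,\beta^k)\in G_i. \tag{3.2}$$

Take $\eta^k_{i-1}=\alpha^k$, $\xi^k_i=\beta^k$ and all other components zero. Then (3.1) reads $\langle p_i,\beta\rangle-\langle p_{i-1},\alpha\rangle\ge0$, which is (2.3). In the same way, moving only $x_0^k$ gives $p_0\in(C_{\bar x_0}X_0)^+\subset C_0^+$, and moving only $u_N^k$ gives $-p_N\in(C_{\bar x_N}X_N)^+$. By Hypothesis 2.3, $p_N=0$.

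Finally, by the Lipschitz property, (3.2) also holds with $\alpha^k=p_{i-1}$ and some $\beta^k$ satisfying $\|\beta^k\|\le L\|p_{i-1}\|$. For this choice (3.1) gives

$$\|p_{i-1}\|^2\le L\|p_i\|\,\|p_{i-1}\|,\qquad i=1,\dots,N.$$

So $p_N=0$ forces $p_{N-1}=\dots=p_0=0$, contradicting $\|p\|=1$. ∎

The necessary conditions now follow.

**Theorem 3.2.** *Let $g$ be locally Lipschitz, let $\bar x$ be an optimal solution of* (1.1)–(1.3), *and assume Hypotheses* 2.2 *and* 2.3. *Then*

$$D_\uparrow g(\bar x_N;y_N)\ge0\qquad\forall y_N\in R_Q^N\cap Q_{\bar x_N}X_N. \tag{3.3}$$

*If $\bar y$ solves* (2.1), *$\bar y_N\in Q_{\bar x_N}X_N$ and $D_\uparrow g(\bar x_N;\bar y_N)=0$, then*

$$D^2_\uparrow g(\bar x_N,\bar y_N;w_N)\ge0\qquad\forall w_N\in R_Q^2\cap Q^2_{(\bar x_N,\bar y_N)}X_N. \tag{3.4}$$

**Proof.** Let $\ell$ be a Lipschitz constant of $g$ near $\bar x_N$. For $x$ near $\bar x$, let $x'$ be a nearest point of the closed set $\Omega$; it is also near $\bar x$. Optimality and Theorem 3.1 give

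$$g(x_N)-g(\bar x_N)\ge g(x_N)-g(x_N')\ge-\ell K\rho(x). \tag{3.5}$$

If $y$ solves (2.1) and $y_N\in Q_{\bar x_N}X_N$, then $\rho(\bar x+ty)=o(t)$, by Definition 2.1(a) applied to each term of $\rho$. Put $x=\bar x+ty$ in (3.5), divide by $t$ and let $t\to0+$. This proves (3.3).

If $w$ solves (2.2) and $w_N\in Q^2_{(\bar x_N,\bar y_N)}X_N$, then $\rho(\bar x+t\bar y+t^2w)=o(t^2)$, by Definition 2.1(b). Put $x=\bar x+t\bar y+t^2w$ in (3.5), divide by $t^2$ and let $t\to0+$. Since $D_\uparrow g(\bar x_N;\bar y_N)=0$, this proves (3.4). ∎

It remains to justify our departures from [2].

**Example 3.3.** Let $n=2$, $N=1$, $X_1=\mathbf R\times\{0\}$ and $g(a,b)=a$. In both cases below, $\bar x_0=\bar x_1=0$ is the only feasible trajectory, so it is optimal. All the hypotheses printed in Theorem 3.4 of [2] hold, and $R_Q^1=\mathbf R^2$. Yet (3.3) fails at $y_1=(-1,0)$.

(a) *The inclusion $C_0\subset Q_{\bar x_0}X_0$ is not enough, even with closed values.* Take $F_1(x)=\{x\}$ and $X_0=\{(a,b);\ |b|\ge a^2\}$. Then $Q_0X_0=\mathbf R^2$, so [2] allows $C_0=\mathbf R^2$. Now $p_0\in C_0^+$ means $p_0=0$, and (2.3) means $p_1=p_0$. Thus the qualification holds.

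(b) *Closed values cannot be omitted, even with $C_0=C_{\bar x_0}X_0$.* Take $X_0=C_0=\{0\}$ and the constant map $F_1(x)=\{(a,b);\ b\ne0\}\cup\{0\}$. Its graph is dense in $\mathbf R^4$, so both tangent cones to the graph equal $\mathbf R^4$. Thus (2.3) forces $p=0$, and the qualification holds.

**Remark 3.4.** Theorem 3.2 of [2] asserts that the end points of the variational inclusion formed with Clarke's cones lie in Clarke's cone to the reachable set. This can fail under Hypotheses 2.2 and 2.3. Take $n=3$, $N=1$, $\bar x=0$ and

$$F_1(a,b,c)=\{(a,b,0)\},\qquad X_0=\{(a,0,0);\ a\in\mathbf R\}\cup\{(0,b,1);\ b\in\mathbf R\},\qquad X_1=\{0\}\times\mathbf R^2.$$

Hypothesis 2.3 holds with $C_0$ the first coordinate axis: (2.3) and $p_0\in C_0^+$ make $p_1$ orthogonal to that axis, while the terminal condition places $p_1$ on it. The variational inclusion reaches the whole first axis. The reachable set of (1.2), however, is the union of the first two axes, and its Clarke cone at the origin is $\{0\}$. The intermediate condition (3.9) of [2] therefore fails as well.

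The cause is that points near $\bar x_N$ can be reached by trajectories far from $\bar x$. For the same reason, the estimate in [9], Theorem 4.1, involves all trajectories with the given end points. The proof of Theorem 3.1 above works with whole trajectories near $\bar x$, so this difficulty does not arise.
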